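# Unregularized Deep Fitted Q-iteration without Bellman Completeness: Error Analysis for Compact Transition Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for deep fitted Q-iteration (DFQI) usually require every Bellman update of a network to be smooth. We remove this completeness condition without changing the algorithm. We consider finitely many actions and one stationary α-mixing trajectory whose behavior policy is bounded away from zero. If the transitions have densities and define a compact operator, and only $Q^*$ is γ-Hölder, then DFQI attains the rate $n^{-\gamma/(2\gamma+d)}$, up to logarithms, once $n$ exceeds a threshold set by the dynamics. Compactness is necessary and sufficient for the underlying bound to hold for every regression method that satisfies an oracle inequality. When the transition densities are uniformly bounded in $L_2$, explicit constants are valid outside boundedly many dyadic ranges of network sizes. Exceptions do occur: every architecture of width at least three fails on some such problem, from a suitable initialization.

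## 1 Introduction

Fitted Q-iteration estimates the optimal action-value function $Q^*$ of a Markov decision process (MDP) by repeated regression (Ernst et al., 2005). Its standard analysis assumes *completeness*: the function class must approximate all of its own Bellman updates (Munos & Szepesvári, 2008). Fan et al. (2020) used this approach for ReLU networks, and Kang et al. (2023) and Halgryn et al. (2026) extended it to dependent data. Kang et al. describe their hypothesis as Hölder continuity of $Q^*$, but their theorem needs every update to be Hölder as well. This leaves open whether smoothness of $Q^*$ is enough.

There are reasons for doubt. Fitted iteration can diverge on a class containing $Q^*$ (Tsitsiklis & Van Roy, 1996), and realizability with concentrability is insufficient for any algorithm in the worst case (Foster et al., 2022). Existing remedies change the estimator. They use tournaments (Xie & Jiang, 2021), instrumental variables for policy evaluation (Chen & Qi, 2022), occupancy weights (van der Laan & Kallus, 2025a,b), or a learned model (Chen et al., 2026). The closest condition to ours is due to Zanette (2023), who assumes that a relative measure of incompleteness is below one. We prove that a related quantity tends to zero with the network size exactly when the transition operator is compact.

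Our results go beyond this literature in three ways. (1) For finitely many actions, all explored with probability bounded below, compactness and the existence of densities replace both completeness and concentrability. DFQI then attains the optimal regression rate for large $n$, with no penalty, reweighting or randomization. (2) Compactness characterizes the dynamics on which fitted iteration inherits the accuracy of an arbitrary regression method. (3) For densities uniformly bounded in $L_2$, we bound the number of scales at which DFQI can be unstable, and we show that instability is possible at every scale.

Two ideas come from elsewhere. Stability through compactness is classical for projection methods for integral equations (Atkinson, 1997). Counting exceptional network sizes follows the work of Błasiok et al. (2024) on multicalibration for a single regression target.

## 2 Method and Results

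The states lie in $\mathcal X\subseteq[0,1]^d$, the action set $\mathcal A$ is finite, and the discount is $\zeta\in(0,1)$. Rewards are scaled to $[0,1-\zeta]$, so that $0\le Q^*\le1$. We observe $Z_i=(X_i,A_i,R_i,X_{i+1})$, $i=1,\dots,n$, with $n\ge3$, under a behavior policy $\pi_b$. Let $\mu$ and $\mu_X$ be the laws of $(X_1,A_1)$ and $X_1$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ refer to $L_2(\mu)$ or $L_2(\mu_X)$.

The class $\mathcal F(\mathcal W,\mathcal D)$ uses one $[0,1]$-valued ReLU network of width $\mathcal W$ and depth $\mathcal D$ per action, with unrestricted weights. Put $\mathcal F_k=\mathcal F(k,k)$ for $k\ge2$. Given such a class $\mathcal F$ and $\widehat Q_0\in\mathcal F$, DFQI takes $\widehat Q_j\in\mathcal F$ to minimize, up to $1/n$,

$$\frac1n\sum_{i=1}^n\Big(Q(X_i,A_i)-R_i-\zeta\max_a\widehat Q_{j-1}(X_{i+1},a)\Big)^2. \tag{1}$$

All iterations use the same data. We make the following assumptions.

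- **(A1)** The trajectory is strictly stationary, and $\pi_b(a|x)\ge1/C_{\mathcal A}$ for all $x,a$.
- **(A2)** The process $\{Z_i\}$ is α-mixing, at any rate.
- **(A3)** For $\mu$-almost every $(x,a)$, the law $P(\cdot|x,a)$ has a density $p(\cdot|x,a)$ with respect to $\mu_X$. The operator $Pw(x,a)=\int w(x')P(dx'|x,a)$ is compact from $L_2(\mu_X)$ to $L_2(\mu)$.

We measure the errors of an estimate and of its greedy policy together:

$$\operatorname{Err}(Q)=\|Q-Q^*\|+(1-\zeta)\,\|Q^*-Q^{\pi(\cdot;Q)}\|.$$

By Cauchy–Schwarz, this controls the $L_1(\nu)$ errors whenever $d\nu/d\mu\in L_2(\mu)$. Let $\tau$ be the mixing constant of Lemma C.1 and $c_1$ a sufficiently large absolute constant. Define

$$\sigma(\mathcal W,\mathcal D)=c_1\sqrt{\frac{\tau|\mathcal A|\,d\,\mathcal W^2\mathcal D^2\log^3(dn)}{n}},\qquad \sigma_k=\sigma(2k,2k),$$

$$a_k=\operatorname{dist}(Q^*,\mathcal F_k),\qquad \theta=\frac{1+\zeta}2 .$$

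**Theorem 2.1.** *Assume (A1)–(A3). There are finite $\Lambda$ and $k_0$, depending only on $(P,\pi_b,\mu,\zeta)$, such that the following holds for every reward distribution and every $k\ge k_0$. With probability at least $1-1/n$, DFQI over $\mathcal F_{2k}$ satisfies, for all $\widehat Q_0\in\mathcal F_{2k}$ and all $J$,*

$$\operatorname{Err}(\widehat Q_J)\le\frac{6\Lambda}{1-\zeta}(a_k+\sigma_k)+3\theta^J. \tag{2}$$

*In particular, suppose each $Q^*(\cdot,a)$ lies in the Hölder class $\mathcal H^\gamma$ of Definition C.2, with $\gamma=s+r$ and radius $B$. Take*

$$N=\big\lceil n^{\frac{d}{4(2\gamma+d)}}\big\rceil,\qquad k=38(s+1)^2d^{s+1}N\lceil\log_2(8N)\rceil,\qquad J\ge\frac{\log n}{1-\zeta}.$$

*Once $n$ is large enough that $k\ge k_0$, with the same probability,*

$$\operatorname{Err}(\widehat Q_J)\le C(s,B)\,\frac{\Lambda\sqrt{\tau|\mathcal A|}}{1-\zeta}\;d^{2s+3}\,n^{-\frac{\gamma}{2\gamma+d}}\log^{7/2}(dn). \tag{3}$$

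The only approximation error in (2) is that of $Q^*$. Under (A1), condition (A3) holds in each of the following cases (Appendix C.7):

- the transition density is square integrable;
- the next state is a measurable function of $(x,a)$ plus independent noise with any Lebesgue density;
- Hölder completeness holds, with a fixed radius, for networks of all sizes.

For mixing rate $\exp(-am^\eta)$, Kang et al. (2023) state the exponent $\gamma\eta/((1+\eta)(d+4\gamma))$ under completeness and concentrability. The exponent in (3) is optimal for estimating $Q^*$, even with known dynamics, when $\mu_X$ is comparable to Lebesgue measure. If compactness alone is dropped, there are dynamics on which no estimator attains it. Both facts are verified in Appendix C.7.

The next result applies to any way of performing the regressions. Let $\mathcal T^*$ be the optimal Bellman operator. Call $[0,1]$-valued functions $Q_0,Q_1,\dots$ a *$(K,k,\sigma)$-sequence* if

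$$\|Q_j-\mathcal T^*Q_{j-1}\|\le K\operatorname{dist}(\mathcal T^*Q_{j-1},\mathcal F_{2k})+\sigma\qquad\text{for all }j\ge1. \tag{4}$$

This is an oracle inequality with leading constant $K\ge1$. The $Q_j$ need not be networks.

**Theorem 2.2.** *Under (A1), the following statements are equivalent.*

*(i) The operator $P$ is compact.*

*(ii) There is $\Lambda<\infty$ such that, for each $K\ge1$ and all $k$ above a threshold independent of the rewards and of $\sigma\ge 0$, every $(K,k,\sigma)$-sequence satisfies, for all $J$,*

$$\operatorname{Err}(Q_J)\le\frac{6\Lambda}{1-\zeta}(Ka_k+\sigma)+3\theta^J.$$

The threshold $k_0$ depends on how rough the transitions are. For least squares, the number of scales that can fail is bounded independently of this roughness.

**Theorem 2.3.** *Assume (A1), (A2), and that transition densities exist with $\int p(x'|x,a)^2\mu_X(dx')\le C_{\mathcal X}$ for all $x,a$. There is a set $\mathcal E\subset\mathbb N$, independent of $n$ and of the rewards, with*

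$$|\mathcal E|\le\frac{12\,C_{\mathcal X}^2C_{\mathcal A}}{(1-\zeta)^2},$$

*such that the following holds whenever $k\ge2$ and $\lfloor\log_2k\rfloor\notin\mathcal E$. With probability at least $1-1/n$, DFQI over $\mathcal F_{2k}$ satisfies, for all $\widehat Q_0\in\mathcal F_{2k}$ and all $J$,*

$$\operatorname{Err}(\widehat Q_J)\le\frac{36\,C_{\mathcal X}C_{\mathcal A}}{(1-\zeta)^2}(a_k+\sigma_k)+3\theta^J.$$

Finally, $k_0$ cannot be bounded in terms of these constants, and $\mathcal E$ cannot be removed.

**Theorem 2.4.** *There are absolute constants $\zeta\in(0,1)$ and $c_2>0$ with the following property. For every $\mathcal W\ge3$ and $\mathcal D\ge1$, there are an MDP with discount $\zeta$, two actions and $d=1$, and a network $\widehat Q_0\in\mathcal F(\mathcal W,\mathcal D)$, such that:*

*(a) the hypotheses of Theorem 2.3 hold with $C_{\mathcal A}=2$, $C_{\mathcal X}=4$ and $\tau=2$, and each $Q^*(\cdot,a)$ is constant;*

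*(b) whenever $\sigma(\mathcal W,\mathcal D)\le c_2$, with probability at least $1-1/n$, DFQI over $\mathcal F(\mathcal W,\mathcal D)$ started at $\widehat Q_0$ has $\|Q^*-Q^{\pi_J}\|_{L_1(\mu)}\ge c_2$ for every $J$.*

## 3 Conclusion

Under (A1)–(A3), the rate of DFQI is governed by the approximability of $Q^*$. Roughness of the transitions affects the constants and the network size from which the guarantee starts. The analysis is limited to finite action sets, and it does not show how to find a near-minimizer of (1) or how to detect an exceptional size from data.

## A Background and Notations

### A.1 Markov Decision Process

The state space $\mathcal X$ is a Borel set. Given $X_i$, we draw $A_i\sim\pi_b(\cdot|X_i)$ and then, independently, $R_i\sim\mathcal R(\cdot|X_i,A_i)$ and $X_{i+1}\sim P(\cdot|X_i,A_i)$. The process is α-mixing if

$$\alpha_m=\sup_t\ \sup_{E\in\sigma(Z_i:\,i\le t),\ E'\in\sigma(Z_i:\,i\ge t+m)}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\longrightarrow0 .$$

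Write $Q^\pi$ for the action-value function of a policy $\pi$, and set

$$V_Q(x)=\max_aQ(x,a),\qquad \mathcal T^*Q(x,a)=\mathbb E[R\mid x,a]+\zeta PV_Q(x,a).$$

Then $\mathcal T^*$ preserves the range $[0,1]$ and fixes $Q^*$. The greedy policy $\pi(x;Q)$ selects a maximizer of $Q(x,\cdot)$.

Under (A1), stationarity gives $\int Pw\,d\mu=\int w\,d\mu_X$. Hence $P$ respects null sets, and $\|Pw\|\le\|w\|$ by Jensen's inequality. With $\bar g(x)=\max_a|g(x,a)|$, we also have

$$\|\bar g\|\le\sqrt{C_{\mathcal A}}\,\|g\|,\qquad\|\bar g\|_\infty=\|g\|_\infty,\qquad|V_Q-V_{Q'}|\le\overline{Q-Q'}. \tag{5}$$

### A.2 ReLU-activated Feedforward Neural Networks

Let $\rho(u)=\max(u,0)$. A function $g$ belongs to $\mathcal N(\mathcal W,\mathcal D)$ if every $g(\cdot,a)$ is a ReLU network with at most $\mathcal D$ hidden layers, at most $\mathcal W$ units per hidden layer, and an affine output. The class $\mathcal F(\mathcal W,\mathcal D)$ consists of the members that take values in $[0,1]$ on the cube. Put $\mathcal N_k=\mathcal N(k,k)$. We use three facts.

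**(N1)** The class $\mathcal N_k$ is closed under scalar multiplication and addition of constants. If $g\in\mathcal N_k$ and $g'\in\mathcal N_l$ with $k,l\ge2$, then $g+g'$ and its truncation to any interval lie in $\mathcal N_{k+l}$. To see this, equalize the depths using $u=\rho(u)-\rho(-u)$ and run the networks in parallel. Truncation to $[t,t']$ is one more layer, namely $t+\rho(u-t)-\rho(u-t')$.

**(N2)** The union of the $\mathcal N_k$ is uniformly dense in the continuous functions, hence dense in $L_2(\mu)$.

**(N3)** Scalar networks of width $\mathcal W$ and depth $\mathcal D$ have pseudo-dimension at most $c\,d\,\mathcal W^2\mathcal D^2\log(2d\mathcal W\mathcal D)$ (Bartlett et al., 2019). A $[0,1]$-valued class of pseudo-dimension $v$ has an $L_1$ cover of radius $\delta\le1$ and size at most $e(v+1)(2e/\delta)^v$ under every probability measure (Haussler, 1995).

Networks are continuous in their parameters, so the suprema in our probability bounds reduce to countable ones.

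### A.3 Other Notations

| Notation | Meaning |
|---|---|
| $c$ | A positive absolute constant, which may change between occurrences |
| $\Vert\cdot\Vert_\infty$ | Essential supremum |
| $\Vert\cdot\Vert_{\rm op}$, $\Vert\cdot\Vert_{\rm HS}$ | Operator norm and Hilbert–Schmidt norm |
| $\Vert P\Vert_{\rm e}$ | Operator-norm distance from $P$ to the compact operators |
| $\Pi_U$ | Orthogonal projection onto a subspace $U$ |
| $\mathbb E_n$ | Average over $Z_1,\dots,Z_n$ |

## B DFQI Algorithm

**Algorithm 1** Deep fitted Q-iteration

1. Input: data $Z_1,\dots,Z_n$, a network class $\mathcal F$, and $\widehat Q_0\in\mathcal F$.
2. For $j=1,\dots,J$, choose $\widehat Q_j\in\mathcal F$ whose loss (1) is within $1/n$ of the infimum over $\mathcal F$.
3. Output: $\widehat Q_J$ and $\pi_J=\pi(\cdot;\widehat Q_J)$.

All results hold simultaneously for every admissible choice in step 2.

## C Error Analysis

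In place of concentration coefficients, we use a norm that is equivalent to that of $L_2(\mu)$ and in which $\mathcal T^*$ contracts.

**Definition C.1.** *For $\Lambda\ge\sqrt{C_{\mathcal A}}$, let*

$$\|g\|_\Lambda=\inf\{\|g_1\|_\infty+\Lambda\|g_2\|:\ g=g_1+g_2\}.$$

This norm is monotone: if $|g|\le|h|$, multiplying a decomposition of $h$ by $g/h$ (with $0/0=0$) shows that $\|g\|_\Lambda\le\|h\|_\Lambda$. By (5),

$$\|g\|\le\|\bar g\|\le\|g\|_\Lambda\le\min\{\|g\|_\infty,\Lambda\|g\|\}. \tag{6}$$

**Proposition C.1.** *(Error propagation) Assume (A1) and let $P$ be compact. There is $\Lambda<\infty$, independent of the rewards and of $\zeta$, such that all bounded $Q,Q'$ satisfy*

$$\|\mathcal T^*Q-\mathcal T^*Q'\|_\Lambda\le\zeta\|Q-Q'\|_\Lambda,\qquad\operatorname{Err}(Q)\le3\|Q-Q^*\|_\Lambda. \tag{7}$$

*Under the density bound of Theorem 2.3, one may take $\Lambda=\sqrt{C_{\mathcal X}C_{\mathcal A}}$, and then*

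$$\|\mathcal T^*Q-\mathcal T^*Q'\|_\infty\le\zeta\|Q-Q'\|_\Lambda. \tag{8}$$

*Proof.* Cover the image of the unit ball under $P$ by finitely many balls of radius $1/(2\sqrt{C_{\mathcal A}})$ whose centers are bounded functions. Let $T\ge1$ bound these centers, and put $\Lambda=2T\sqrt{C_{\mathcal A}}$. If $g=g_1+g_2$, then $0\le P\bar g\le\|g_1\|_\infty+P\bar g_2$, and

$$\|P\bar g_2\|_\Lambda\le\Big(T+\frac{\Lambda}{2\sqrt{C_{\mathcal A}}}\Big)\|\bar g_2\|\le\Lambda\|g_2\|.$$

Therefore $\|P\bar g\|_\Lambda\le\|g\|_\Lambda$.

Under the density bound, Cauchy–Schwarz gives $\|P\bar g_2\|_\infty\le\sqrt{C_{\mathcal X}C_{\mathcal A}}\,\|g_2\|$. The second choice of $\Lambda$ thus gives the stronger bound $\|P\bar g\|_\infty\le\|g\|_\Lambda$. Since $|\mathcal T^*Q-\mathcal T^*Q'|\le\zeta P\,\overline{Q-Q'}$, the contraction and (8) follow.

For $\pi=\pi(\cdot;Q)$, greediness gives

$$0\le V_{Q^*}(x)-Q^\pi(x,\pi(x))\le2\,\overline{Q-Q^*}(x)+\overline{Q^*-Q^\pi}(x).$$

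Applying $\zeta P$ to the middle term gives $Q^*-Q^\pi$. Taking norms, we obtain $(1-\zeta)\|Q^*-Q^\pi\|_\Lambda\le2\zeta\|Q-Q^*\|_\Lambda$. Now use (6). ∎

### C.1 Statistical Error

Let $P_b$ be the transition kernel of the state process, and define

$$\beta_m=\int\sup_E|P_b^m(x,E)-\mu_X(E)|\,\mu_X(dx).$$

Our assumptions upgrade α-mixing to geometric β-mixing. The passage from a spectral gap to total variation is familiar (Roberts & Tweedie, 2001), and we include a direct proof.

**Lemma C.1.** *Under (A1)–(A3), there is $\tau\ge1$ such that $\beta_m\le2e^{-m/\tau}$ for all $m$.*

*Proof.* The operator $P_b$ is a compact contraction on $L_2(\mu_X)$ and has a density. Let $\Pi$ be the projection onto constants. By (A2), $(P_b-\Pi)^m=P_b^m-\Pi$ tends weakly to zero. Multiplying on both sides by the compact operator $P_b-\Pi$ turns this into norm convergence. By submultiplicativity, the convergence is geometric.

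Write $P_b=S'+S''$, where $S'$ has the density of $P_b$ truncated at a level $L$. Choose $L$ and then $b$ so that $\langle1,S''1\rangle\le1/4$ and $\|P_b^b-\Pi\|_{\rm op}\le1/8$. Put

$$G'=P_b^bS'P_b^b,\qquad G''=P_b^bS''P_b^b,\qquad G=G'+G''=P_b^{2b+1}.$$

Then $\|G'\|_{\rm HS}\le L$ and $\|G''\|_{\rm op}\le\|\Pi S''\Pi\|_{\rm op}+2/8\le1/2$. Hence

$$G^m=(G'')^m+H_m,\qquad H_m=\sum_{i=0}^{m-1}(G'')^iG'G^{m-1-i},\qquad\|H_m\|_{\rm HS}\le2L.$$

The kernel of $G^{2m}-\Pi=G^m(G^m-\Pi)$ therefore has $L_1(\mu_X\otimes\mu_X)$ norm at most

$$2\langle1,(G'')^m1\rangle+2L\|G^m-\Pi\|_{\rm op}.$$

Both terms decay geometrically. Since $\beta_m$ is nonincreasing and at most one, the claim follows. ∎

The next bound combines blocking (Yu, 1994) with offset symmetrization (Liang et al., 2015). It is uniform over the previous iterate, which permits reuse of the data.

**Theorem C.1.** *Suppose the trajectory is stationary and $\beta_m\le2e^{-m/\tau}$. Let $\mathcal F=\mathcal F(\mathcal W,\mathcal D)$. With probability at least $1-1/n$, every run of Algorithm 1 satisfies, for all $j$,*

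$$\|\widehat Q_j-\mathcal T^*\widehat Q_{j-1}\|\le\operatorname{dist}(\mathcal T^*\widehat Q_{j-1},\mathcal F)+\sigma(\mathcal W,\mathcal D).$$

*Proof.* Put $b=1+\lceil\tau\log(4n^2)\rceil$. We may assume that $b$, $|\mathcal A|$ and $\mathcal W\mathcal D$ are at most $n$, since otherwise $\sigma\ge1$.

For $g,g',Q\in\mathcal F$, set $Y_Q=R+\zeta V_Q(X')$ and

$$\ell=(g(X,A)-Y_Q)^2-(g'(X,A)-Y_Q)^2.$$

Then $|\ell|\le\min\{1,2|g-g'|\}$. Let $\mathcal G$ consist of all these functions $\ell$ and the functions $-\ell^2$. By (N3), under any probability measure, $\mathcal G$ has a $[-1,1]$-valued $L_1$ cover of radius $1/n$ and size at most $M$, where

$$\log M\le c|\mathcal A|\,d\,\mathcal W^2\mathcal D^2\log^2(dn).$$

Let $U_1,\dots,U_m$, with $m\le n$, be independent copies of $Z_1$. For $0<\lambda\le1$, we claim that

$$\mathbb E\exp\Big(\lambda\sup_{h\in\mathcal G}\sum_{i=1}^m\big[\mathbb Eh-h(U_i)-\lambda(\mathbb Eh^2+h(U_i)^2)\big]\Big)\le e^6M. \tag{9}$$

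By Jensen's inequality and symmetry, we may replace the summand by

$$\xi_i\big(h(U_i')-h(U_i)\big)-\lambda\big(h(U_i')^2+h(U_i)^2\big),$$

where the $U_i'$ are further independent copies and the $\xi_i$ are random signs. Condition on the $2m$ points and pass to a cover for their empirical measure. This changes the sum by at most 6. For each element of the cover, the conditional exponential moment is at most one, because $\cosh(\lambda(u-v))\le e^{\lambda^2(u^2+v^2)}$. This proves (9).

Split the indices into residue classes modulo $b$. A class with $m$ observations is within $m\beta_{b-1}$ in total variation of an independent sample. These errors sum to at most $1/(2n)$. Apply Markov's inequality to (9), with failure probability $1/(2n^3)$, for each class and each $\lambda\in\{1,1/2,\dots,1/n\}$. Summing over the classes gives, with probability at least $1-1/n$,

$$\mathbb Eh-\mathbb E_nh\le\lambda(\mathbb Eh^2+\mathbb E_nh^2)+\frac\Delta\lambda,\qquad\Delta=\frac{b\,(\log M+6+\log(2n^3))}{n},$$

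for all such $\lambda$ and all $h\in\mathcal G$.

The choice $h=-\ell^2$, $\lambda=1/2$ yields $\mathbb E_n\ell^2\le3\mathbb E\ell^2+4\Delta$. Next take $h=\ell$ and $1/\lambda=\max\{1,\lceil\sqrt{\mathbb E\ell^2/\Delta}\,\rceil\}$ to obtain

$$\mathbb E\ell-\mathbb E_n\ell\le9\sqrt{\Delta\,\mathbb E\ell^2}+5\Delta.$$

Now let $Q=\widehat Q_{j-1}$ and $g=\widehat Q_j$, so that $\mathbb E_n\ell\le1/n\le\Delta$. Writing $x=\|g-\mathcal T^*Q\|$ and $y=\|g'-\mathcal T^*Q\|$, we get

$$x^2-y^2\le18\sqrt\Delta\,(x+y)+6\Delta.$$

Hence $x\le y+24\sqrt\Delta$. Take the infimum over $g'\in\mathcal F$. ∎

### C.2 Approximation Error

**Definition C.2.** *(Hölder class) Write $\gamma=s+r$, with $s\ge0$ an integer and $0<r\le1$. The class $\mathcal H^\gamma$ of radius $B$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $s$ are bounded by $B$, and whose derivatives of order $s$ are $r$-Hölder with constant $B$ in the maximum norm. A function on $\mathcal X$ lies in $\mathcal H^\gamma$ if it has such an extension.*

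**Theorem C.2.** *(Jiao et al., 2023, Theorem 3.3, with equal size parameters) Let $f\in\mathcal H^\gamma$, $N\in\mathbb N$, $S=\lceil N^{4/d}\rceil$ and $0<\delta\le1/(3S)$. There is a ReLU network $\tilde f$ of width $38(s+1)^2d^{s+1}N\lceil\log_2(8N)\rceil$ and depth $21(s+1)^2N\lceil\log_2(8N)\rceil$ such that*

$$|f(x)-\tilde f(x)|\le18B(s+1)^2d^{\,s+\max(\gamma,1)/2}N^{-4\gamma/d}$$

*whenever no coordinate of $x\in[0,1]^d$ lies in $\bigcup_{i=1}^{S-1}(i/S-\delta,i/S)$.*

We apply this theorem only to $Q^*$. The rest of a regression target has the form $\zeta Pw$, where $w$ is no larger than the current error. It is therefore enough to approximate $Pw$ to a fixed *relative* accuracy. Define

$$\omega_k=\sup_{\|w\|\le1}\operatorname{dist}(Pw,\mathcal N_k).$$

**Theorem C.3.** *Under (A1), $\omega_k$ decreases to $\|P\|_{\rm e}$. In particular, $\omega_k\to0$ if and only if $P$ is compact.*

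*Proof.* Let $P'$ be compact and $\delta>0$. By (N2), the image of the unit ball under $P'$ lies within $\delta$ of finitely many networks. Thus $\omega_k\le\|P-P'\|_{\rm op}+\delta$ for large $k$, and $\lim_k\omega_k\le\|P\|_{\rm e}$.

For the reverse inequality we compare covering numbers, in the manner of Maiorov & Ratsaby (1999). Suppose that $\omega_k<t<\|P\|_{\rm e}$ for some $k$. The spectral projection of $P^*P$ on $[t^2,\infty)$ has infinite rank, since otherwise $P$ would be within $t$ of a finite-rank operator. So for every $N$ there is an $N$-dimensional subspace $U\subset L_2(\mu)$ whose unit ball consists of functions $Pw$ with $\|w\|\le1/t$.

Fix $\omega_k/t<\lambda<\lambda+\delta<1$. Every element of that ball is within $\lambda$ of a member of $\mathcal N_k$. Let $u_1,\dots,u_N$ be an orthonormal basis of $U$ and put $G=(\sum_iu_i^2)^{1/2}$. Then $\|G\|^2=N$, and every element of the ball is bounded pointwise by $G$. Truncating the approximants to $[-G,G]$ therefore does not increase their error.

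On $\{G>0\}$, divide the truncated networks by $G$. This pointwise monotone transformation gives a $[-1,1]$-valued class and does not increase the pseudo-dimension for any action. Apply (N3), action by action, under the probability measure $G^2d\mu/N$ and at $L_1$ radius $\delta^2/(2N)$. It follows that the truncated networks have a cover of radius $\delta$ in $L_2(\mu)$ whose size is polynomial in $N$.

Projecting the centers onto $U$, we cover its unit ball by polynomially many balls of radius $\lambda+\delta$. Comparing volumes, at least $(\lambda+\delta)^{-N}$ balls are needed. This is a contradiction for large $N$. ∎

### C.3 Proof of Theorem 2.2

*Proof.* Suppose $P$ is compact, and take $\Lambda$ from Proposition C.1. For a $[0,1]$-valued $Q$, (5) and (6) give

$$\mathcal T^*Q=Q^*+\zeta Pw,\qquad w=V_Q-V_{Q^*},\qquad\|w\|\le\|Q-Q^*\|_\Lambda. \tag{10}$$

Approximate $Q^*$ in $\mathcal F_k$ and $\zeta Pw$ in $\mathcal N_k$, add the two networks, and truncate to $[0,1]$. Since $\mathcal T^*Q$ takes values in $[0,1]$, (N1) gives

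$$\operatorname{dist}(\mathcal T^*Q,\mathcal F_{2k})\le a_k+\omega_k\|Q-Q^*\|_\Lambda.$$

Put $E_j=\|Q_j-Q^*\|_\Lambda$, so that $E_0\le1$. By (4), (6) and (7),

$$E_j\le(\zeta+\Lambda K\omega_k)E_{j-1}+\Lambda(Ka_k+\sigma).$$

Theorem C.3 gives $\omega_k\le(1-\zeta)/(2\Lambda K)$ for all large $k$. For those $k$,

$$E_J\le\theta^J+\frac{2\Lambda}{1-\zeta}(Ka_k+\sigma),$$

and (7) yields (ii).

Conversely, suppose $P$ is not compact, and fix $K>(1+\zeta)/(\zeta\|P\|_{\rm e})$. Take the constant reward $(1-\zeta)/2$, so that $Q^*=1/2$ and $a_k=0$. For every $k$, Theorem C.3 supplies $w\ne0$ with

$$K\zeta\operatorname{dist}(Pw,\mathcal N_{2k})>(1+\zeta)\|w\|.$$

By density of bounded functions and homogeneity, we may assume $|w|\le1/2$. The function $Q(x,a)=1/2+w(x)$ has $\mathcal T^*Q=1/2+\zeta Pw$. Hence

$$\|Q-\mathcal T^*Q\|\le(1+\zeta)\|w\|\le K\operatorname{dist}(\mathcal T^*Q,\mathcal F_{2k}).$$

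So $Q,Q,\dots$ is a $(K,k,0)$-sequence with constant positive error, and (ii) fails. ∎

### C.4 Proof of Theorem 2.1

*Proof.* By Lemma C.1 and Theorem C.1, with probability at least $1-1/n$, every run of DFQI is a $(1,k,\sigma_k)$-sequence. Theorem 2.2 gives (2), with $k_0$ the first $k$ for which $\omega_k\le(1-\zeta)/(2\Lambda)$.

For (3), apply Theorem C.2 to each $Q^*(\cdot,a)$ and truncate to $[0,1]$. The resulting function lies in $\mathcal F_k$. As $\delta\downarrow0$, the excluded strips decrease to the empty set, so their $\mu$-measure tends to zero. Therefore

$$a_k\le18B(s+1)^2d^{\,s+\max(\gamma,1)/2}\,n^{-\gamma/(2\gamma+d)}.$$

Also $N^2/\sqrt n\le4n^{-\gamma/(2\gamma+d)}$, which gives

$$\sigma_k\le C(s)\sqrt{\tau|\mathcal A|}\;d^{2s+5/2}\,n^{-\gamma/(2\gamma+d)}\log^{7/2}(dn).$$

Finally, $\theta^J\le e^{-J(1-\zeta)/2}\le n^{-1/2}$. Substituting into (2) proves (3). ∎

### C.5 Proof of Theorem 2.3

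Here $\omega_k$ need not be small. We show that DFQI is stable whenever moderately larger networks approximate the range of $P$ only slightly better.

*Proof.* We have $\|P\|_{\rm HS}^2\le C_{\mathcal X}$, so (A3) holds. Put $\Lambda=\sqrt{C_{\mathcal X}C_{\mathcal A}}$ and $\kappa=(1-\zeta)/(2\Lambda)$. Define

$$\Phi(k)=\inf_U\|(I-\Pi_U)P\|_{\rm HS}^2,$$

where $U$ ranges over the finite-dimensional linear subspaces of $L_2(\mu)$ contained in $\mathcal N_k$. The function $\Phi$ is nonincreasing, with values in $[0,C_{\mathcal X}]$. By telescoping, the set

$$\mathcal E=\{i\ge1:\ \Phi(2^i)-\Phi(2^{i+3})\ge\kappa^2\}$$

has at most $3C_{\mathcal X}/\kappa^2$ elements, as required.

Suppose $\lfloor\log_2k\rfloor\notin\mathcal E$. Then some $U\subset\mathcal N_k$ satisfies $\|(I-\Pi_U)P\|_{\rm HS}^2<\Phi(4k)+\kappa^2$. For any $q\in\mathcal N_{3k}$, the space $U'=U+\operatorname{span}\{q\}$ lies in $\mathcal N_{4k}$. By orthogonality, $\|(\Pi_{U'}-\Pi_U)P\|_{\rm HS}^2<\kappa^2$. Consequently,

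$$\|(I-\Pi_U)Pw\|^2\le\|Pw-q\|^2+\kappa^2\|w\|^2\qquad\text{for all }w\text{ and all }q\in\mathcal N_{3k}. \tag{11}$$

Work on the event of Theorem C.1. Write

$$g=\widehat Q_j,\qquad E=\|\widehat Q_{j-1}-Q^*\|_\Lambda,\qquad v=\mathcal T^*\widehat Q_{j-1}-Q^*,\qquad D=\|(I-\Pi_U)v\|.$$

By (8), $\|v\|_\infty\le\zeta E$, and so $D\le E$. Fix $f\in\mathcal F_k$ and let $\delta=\|f-Q^*\|$. The truncation of $f+\Pi_Uv$ to $[0,1]$ lies in $\mathcal F_{2k}$. Theorem C.1 thus gives

$$\|g-f-v\|\le D+\eta,\qquad\eta=2\delta+\sigma_k.$$

Let $q\in\mathcal N_{3k}$ be the truncation of $g-f$ to $[-\zeta E,\zeta E]$, and let $h=g-f-q$. Since $|v|\le\zeta E$, we have $h(q-v)\ge0$ almost everywhere. Hence $\|g-f-v\|^2\ge\|h\|^2+\|q-v\|^2$. By (10) and (11), $D^2\le\|q-v\|^2+\kappa^2E^2$. Therefore

$$\|h\|^2\le(D+\eta)^2-\|q-v\|^2\le\kappa^2E^2+2E\eta+\eta^2\le(\kappa E+\eta/\kappa)^2.$$

The decomposition $g-Q^*=q+(h+f-Q^*)$ now gives

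$$\|g-Q^*\|_\Lambda\le\zeta E+\Lambda(\kappa E+\eta/\kappa+\delta)\le\theta E+\frac{6\Lambda^2}{1-\zeta}(\delta+\sigma_k).$$

Take the infimum over $f$, iterate over $j$, and apply (7). ∎

### C.6 Proof of Theorem 2.4

The example uses a function that exhausts the linear pieces available to the architecture. Near this function, least squares over networks reduces to a linear regression, which can overshoot.

A univariate network of width $\mathcal W$ and depth $\mathcal D$ has at most $N=(\mathcal W+1)^{\mathcal D}$ linear pieces, because each layer splits each existing interval into at most $\mathcal W+1$ parts. The following construction of Serra et al. (2018) attains this bound. Let $z_1$ be the piecewise linear function that starts at $z_1(0)=0$ and alternates between 1 and 0 at the points

$$t_i=\frac{2i-1}{2\mathcal W+1},\qquad i=1,\dots,\mathcal W+1.$$

Its slopes are proportional to $2,-1,1,-1,\dots$. If $s_i$ is its change of slope at $t_i$, then

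$$z_1(x)=\text{const}+s_3\,\rho(t_3-x)+\sum_{i\le\mathcal W,\ i\ne3}s_i\,\rho(x-t_i).$$

The $\mathcal D$-fold composition $z$ of $z_1$ is therefore a network of the given size. It has $N$ linear pieces, each mapping onto $[0,1]$.

Put $\varphi=8z-4$ and $\mathcal X=\{x\in[0,1]:\varphi(x)\in\{-3,-1,1,3\}\}$. Call $\varphi(x)$ the *type* of $x$. Each piece contains one state of each type. We write functions of the type as vectors in $\mathbb R^4$, in the order $-3,-1,1,3$.

**Lemma C.2.** *Let $\psi$ be a function of the type that is orthogonal to $1$ and $\varphi$ in $\mathbb R^4$, with $|\psi|\le1/64$. Every continuous piecewise linear $g$ with at most $N-1$ breakpoints satisfies*

$$\sum_{\mathcal X}(g-\varphi-\psi)^2\ge\sum_{\mathcal X}\psi^2+\frac12\sum_{\mathcal X}(g-\varphi)^2.$$

*Proof.* Let $S^2=\sum_{\mathcal X}(g-\varphi)^2$, and let $x_{i,1}<\dots<x_{i,4}$ be the states in piece $i$. Call a piece *good* if $|g-\varphi|\le1/4$ at its four states. The number $m$ of other pieces is at most $16S^2$.

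Suppose pieces $i$ and $i+1$ are good. At $x_{i,3},x_{i,4},x_{i+1,1},x_{i+1,2}$, the values of $\varphi$ are $\pm(1,3,3,1)$. So $g$ has a breakpoint in the window $(x_{i,3},x_{i+1,2})$.

If it has exactly one there, that breakpoint lies in the gap $[x_{i,4},x_{i+1,1}]$. Otherwise, by symmetry, we may assume that $g$ is affine on $[x_{i,4},x_{i+1,2}]$. It changes by at least $3/2$ between $x_{i+1,1}$ and $x_{i+1,2}$, and the gap is at least half as long as that interval. It then changes by at least $3/4$ across the gap, whereas goodness allows at most $1/2$.

The windows are disjoint, and at least $N-1-2m$ of them join two good pieces. Since $g$ has at most $N-1$ breakpoints, at least $N-1-4m$ of these windows contain exactly one. Thus at most $4m$ breakpoints lie outside the gaps, and $g$ is affine on $[x_{i,1},x_{i,4}]$ for all but at most $4m$ pieces.

On each piece where $g$ is affine, $g-\varphi$ is orthogonal to $\psi$. Cauchy–Schwarz over the remaining states, at most $16m$ in number, gives

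$$\sum_{\mathcal X}(g-\varphi)\psi\le\frac{\sqrt{16m}}{64}\,S\le\frac{S^2}4.$$

Expanding the square finishes the proof. ∎

*Proof of Theorem 2.4.*

**The MDP.** Put $\varepsilon=1/100$ and $\zeta=(1+\varepsilon/20-\varepsilon^2/120)^{-1}$. The next state lies in a uniformly chosen piece, and its type is drawn independently of that piece, as follows.

- Under action 1, types $\pm3$ are kept. Type $\pm1$ becomes $\pm3$, with the same sign, with probability $\varepsilon/2$, and is otherwise kept.
- Under action 2, the new type has law $\frac14(1-\frac\varepsilon2,\,1+\frac\varepsilon2,\,1+\frac\varepsilon2,\,1-\frac\varepsilon2)$.

The behavior policy is uniform. The uniform law on $\mathcal X$ is then stationary, and all transition densities are at most 4. Moreover, $P_b(x,\cdot)\ge0.49\,\mu_X$, so $\tau=2$ is admissible.

Action $a$ earns a constant reward $r_a$. Set

$$y^\circ=\Big(\frac12,\ \frac{1-\zeta}{10},\ \frac{\varepsilon(1-\zeta)}{30}\Big),$$

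$$r_1=\frac{1-\zeta}2-\frac{\zeta(1+\varepsilon/2)}4\,y_3^\circ,\qquad r_2=r_1-3y_2^\circ+\Big(1+\frac{\zeta\varepsilon}4\Big)y_3^\circ.$$

Both rewards lie in $[0,1-\zeta]$, and $r_1-r_2\ge2y_2^\circ$. Action 1 is optimal everywhere, and each $Q^*(\cdot,a)$ is constant. This proves (a).

**A stable false fixed point.** For $y\in\mathbb R^3$, define

$$Q_y(x,1)=y_1+y_2\varphi(x),\qquad Q_y(x,2)=y_1-3y_2+y_3.$$

Near $y^\circ$, we have $Q_y\in\mathcal F(\mathcal W,\mathcal D)$ and $0<y_3<2y_2$. Thus $V_{Q_y}=y_1+y_2\varphi+y_3\mathbf 1\{\varphi=-3\}$, and

$$\mathcal T^*Q_y(\cdot,1)=r_1+\zeta(y_1+y_2\varphi+h_y),\qquad h_y=y_2(0,-\varepsilon,\varepsilon,0)+y_3(1,\varepsilon/2,0,0),$$

$$\mathcal T^*Q_y(\cdot,2)=r_2+\zeta\big(y_1+(1-\varepsilon/2)y_3/4\big).$$

The orthogonal projection of $\mathcal T^*Q_y$ onto the linear space $\{Q_{y'}:y'\in\mathbb R^3\}$ is $Q_{\Psi(y)}$, where

$$\begin{aligned}
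\Psi_1(y)&=r_1+\zeta\big(y_1+(1+\varepsilon/2)y_3/4\big),\\
\Psi_2(y)&=\zeta\big((1+\varepsilon/10)y_2-(3+\varepsilon/2)y_3/20\big),\\
\Psi_3(y)&=r_2-r_1-\zeta\varepsilon y_3/4+3\Psi_2(y).
\end{aligned}$$

Our choices give $\Psi(y^\circ)=y^\circ$. One eigenvalue of the linear part of $\Psi$ is $\zeta$. The other two have sum $0.54775\,\zeta$ and product $-\zeta^2(1+\varepsilon/10)\varepsilon/4$, so their moduli are below $0.6$. Hence $\Psi$ is a strict contraction in some norm $|\cdot|_*$ on $\mathbb R^3$. Neither $\Psi$ nor this norm depends on the architecture.

**The network iteration stays near it.** Work on the event of Theorem C.1, with $\sigma=\sigma(\mathcal W,\mathcal D)\le1$, and put $\delta=\sqrt{6\sigma}$. Let $\mathcal O$ be a sufficiently small $|\cdot|_*$-ball about $y^\circ$, and start from $\widehat Q_0=Q_{y^\circ}$. We claim that, if $\delta$ is below an absolute constant, then for every $j$,

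$$\|\widehat Q_j-Q_{y}\|\le\delta\quad\text{for some }y\in\mathcal O. \tag{12}$$

Assume (12) at step $j$, and let $u=\mathcal T^*\widehat Q_j$. By the form of the transitions, $u(\cdot,1)$ depends only on the type and $u(\cdot,2)$ is constant. By (6) and (8), $\|u-\mathcal T^*Q_y\|_\infty\le\sqrt8\,\delta$. The projection $Q_{y'}$ of $u$ therefore satisfies $|y'-\Psi(y)|_*\le c\delta$, and so $y'\in\mathcal O$ for small $\delta$.

Write $u(\cdot,1)=y_1'+y_2'(\varphi+\psi)$, with $\psi$ orthogonal to $1$ and $\varphi$. When $u=\mathcal T^*Q_{y^\circ}$, the entries of $\psi$ are bounded by the Euclidean norm of $h_{y^\circ}/y_2^\circ$. This norm is at most $\varepsilon\sqrt{19}/3<1/64$. By continuity, $|\psi|\le1/64$ whenever $\mathcal O$ and $\delta$ are small enough.

Apply Lemma C.2 to $(g(\cdot,1)-y_1')/y_2'$, and note that $Q_{y'}(\cdot,2)=u(\cdot,2)$. We obtain

$$\|g-u\|^2\ge\|Q_{y'}-u\|^2+\tfrac12\|g-Q_{y'}\|^2\qquad\text{for all }g\in\mathcal F(\mathcal W,\mathcal D).$$

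Theorem C.1 gives $\|\widehat Q_{j+1}-u\|^2\le\|Q_{y'}-u\|^2+3\sigma$. Hence $\|\widehat Q_{j+1}-Q_{y'}\|\le\delta$, and (12) follows by induction.

**The policy error.** We may choose $\mathcal O$ so that $y_3\ge y_3^\circ/2$ throughout it. At states of type $-3$, which have mass $1/4$, the function $Q_y$ then prefers action 2 by at least $y_3^\circ/2$. By (12) and Chebyshev's inequality, for small $\delta$, the policy $\pi_J$ chooses action 2 on a set of $\mu_X$-measure at least $1/8$. Each such choice loses at least $r_1-r_2$. Stationarity gives

$$\|Q^*-Q^{\pi_J}\|_{L_1(\mu)}\ge\frac{\zeta(r_1-r_2)}8\ge\frac{\zeta(1-\zeta)}{40}.$$

This proves (b). ∎

### C.7 Scope of the Assumptions

**Sufficient conditions for (A3).** Assume (A1). A square-integrable density makes $P$ Hilbert–Schmidt, hence compact.

Condition (A3) also holds whenever the family $\{P(\cdot|x,a)\}$ is totally bounded in variation norm. Partition $\mathcal X\times\mathcal A$ into finitely many measurable cells on which this family has diameter at most $\delta$, and let $\Pi$ be the conditional expectation on the cells. Cauchy–Schwarz and stationarity give

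$$\|(I-\Pi)Pw\|^2\le\delta\int(P+\Pi P)w^2\,d\mu=2\delta\|w\|^2.$$

So $P$ is a norm limit of finite-rank operators. The average kernel on a cell of positive mass is absolutely continuous with respect to $\mu_X$. Almost every $P(\cdot|x,a)$ therefore has singular mass at most $\delta$, and letting $\delta\to0$ gives densities.

This criterion covers $X'=F(x,a)+\xi$, with $F$ bounded and measurable and $\xi$ having a Lebesgue density, because translation is continuous in $L_1$. If the mean reward and $F$ are Lipschitz in $x$ and $\zeta\operatorname{Lip}(F)<1$, value iteration shows that $Q^*$ is Lipschitz. Then (3) applies with $\gamma=1$ under (A1) and (A2), however rough the noise density is.

The criterion also covers completeness. Suppose $\mathcal T^*Q(\cdot,a)$ lies in a fixed Hölder ball for all $Q\in\bigcup_k\mathcal F_k$. We have $\zeta PV_Q=\mathcal T^*Q-\mathcal T^*0$. By (N2), the functions $Pw$, for continuous $0\le w\le1$, are then equicontinuous in $x$. Thus $x\mapsto P(\cdot|x,a)$ is uniformly continuous in variation norm.

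**Optimality of the exponent.** Fix dynamics satisfying (A1) such that $\mu_X$ has a Lebesgue density on $[0,1]^d$ bounded above and away from zero, and let $B\ge1$. For $|h|\le(1-\zeta)/8$, take rewards in $\{0,1-\zeta\}$ with mean $(1-\zeta)/2+h-\zeta Ph$. Then $Q^*(x,a)=1/2+h(x)$.

The Kullback–Leibler divergence between the data laws for $h$ and $h'$ is at most $cn\|h-h'\|^2/(1-\zeta)^2$. The standard family of Hölder bumps and Fano's inequality (Tsybakov, 2009, Section 2.6) therefore give a minimax lower bound of order $n^{-\gamma/(2\gamma+d)}$ for estimating $Q^*$ in $L_2(\mu)$.

**Compactness cannot simply be dropped.** Take states $x_i=1/(i+1)$ for $i\ge0$. Action 1 moves $x_i$ to $x_{i+1}$, action 2 returns to $x_0$, and the behavior policy is uniform. Then $\mu_X(x_i)=2^{-i-1}$, conditions (A1) and (A2) hold, and densities exist.

Let $m=\lceil\log_2n\rceil+1$. Compare the zero reward with a reward $\lambda m^{-2\gamma}$ paid only at $(x_m,2)$. In both cases $Q^*(\cdot,a)$ is constant on $\{x_i:i>m\}$, and the remaining states are separated by at least $(m+2)^{-2}$. So both optimal functions lie in $\mathcal H^\gamma$ for a small $\lambda=\lambda(\gamma,B,\zeta)>0$.

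The two samples coincide with probability at least $7/8$, while the two values of $Q^*(x_0,1)$ differ by at least $\lambda\zeta^mm^{-2\gamma}$. Every estimator therefore has error of order at least $n^{-\log_2(1/\zeta)}(\log n)^{-2\gamma}$, with probability at least $7/16$, under one of the two rewards. For $\zeta$ close to one, this is polynomially slower than (3).
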